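\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{{\rm E}}
\date{}

\begin{document}

\begin{flushleft}
{\Large\textbf{Guaranteed Oscillation Regularity in Directed Cell Networks with Attractive Coupling and Weak Noise}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
Pacemaker tissues keep time better than their isolated cells. For undirected networks of phase oscillators, this enhancement follows from a spectral formula of Kori, Kawamura and Masuda. For directed networks, their formula does not show whether coupling reduces the cycle-to-cycle variability of a cell at all. We ask how much regularity can be guaranteed without knowing the wiring. We work with the phase model linearized about a stable locked state, with nonnegative effective weights and independent white noise of equal strength. We prove that the relative reduction in period variance is exactly twice the probability that a random walker, given a random head start of at most one period, meets a second walker by jumping onto it. Hence no cell in any such network is less regular than an isolated cell with the same period. A cell gains nothing if and only if the cells upstream of it form a single chain. We then prove a quantitative guarantee. If the total input weight of every cell is at least $m$ times the largest single weight, the normalized coefficient of variation of each cell is within $32/\sqrt m$ of its value in an infinite all-to-all network with the same total input. This bound is uniform in size, topology and coupling strength, and its order in $m$ is optimal.

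\section*{Author Summary}
A cell that listens to its neighbors can correct its own timing errors, but it also inherits theirs. When signals travel one way, inherited errors can pass down long pathways or circulate in loops, and it is not obvious that the exchange pays. We show that, in the standard weak-noise model with attractive interactions between equally noisy cells, it never causes a loss. The two effects cancel exactly along a chain of cells, and correction wins in every other arrangement. Furthermore, when all cells have many inputs of comparable strength, the regularity of a cell is set, up to a small error, by the total strength of its own inputs.

\section*{Introduction}
Cardiac and circadian rhythms are produced by populations of cells, each of which is a rather poor clock. The beat intervals of cultured heart cells become less variable as the cluster grows \cite{clay79}, and neurons of the suprachiasmatic nucleus have much steadier periods in a slice than after dispersal \cite{herzog04}. This phenomenon is known as the collective enhancement of temporal precision \cite{needleman01}.

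Kori, Kawamura and Masuda related it to network structure \cite{kori12}. They introduced the scaling factor $\mu_i$, the weak-noise ratio of the period variance of cell $i$ to that of an isolated cell, and expressed it through the eigenvalues and eigenvectors of the network Laplacian. When the Laplacian is symmetric, their expression is an average of numbers not exceeding one, so that $\mu_i\le1$. Synaptic connections are directed, however, and a phase wave can make the effective coupling asymmetric even in an undirected tissue \cite{masuda10,cross12}. The expression then becomes a double sum over complex, nonorthogonal modes, whose terms have no definite sign.

For directed networks with nonnegative weights, Masuda {\em et al} showed that the normalized phase diffusion constant $\sigma^2$ lies between $1/N$ and $1$ \cite{masuda10}. This quantity describes infinitely many cycles and can be very different from $\mu_i$. Later studies extended the formulas for period variability to more general oscillators \cite{mori13,mori16} and related precision to information flow \cite{hasegawa18}. In output cascades driven by a clock, period variability can be either attenuated or amplified \cite{kaji23,nur26}. There is also much work on phase differences at equal times \cite{jadbabaie15,katoh20,lizier23}, which measure synchrony rather than regularity. To our knowledge, no upper bound on $\mu_i$ independent of the size and topology of a directed network has been given.

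In this paper, we ask what regularity is guaranteed by attractive coupling alone, and what more is guaranteed when cells have many inputs. We answer both questions for the linearized model of \cite{kori12} with nonnegative weights. We first express $\mu_i$ through two random walkers. This shows that $\mu_i\le1$ and identifies all cases of equality. We then show that $\sqrt{\mu_i}$ differs from its all-to-all value by $O(1/\sqrt m)$, where $m$ is an effective minimum in-degree. Neither result needs symmetry, diagonalizability or a bound on the spectral gap. Finally, we examine three examples, one of which shows that the order $1/\sqrt m$ cannot be improved.

\section*{Results}

\subsection*{Theory}
Consider $N$ phase oscillators \cite{kuramoto84},
\begin{equation}
 \dot\phi_i=\omega_i+\kappa\sum_{j=1}^N A_{ij}f(\phi_j-\phi_i)+\sqrt D\,\xi_i(t),
\end{equation}
where $\kappa>0$ and the $\xi_i$ are independent standard Gaussian white noises. Suppose that the noiseless system has a locked solution $\Omega t+\psi_i$ with period $\tau=2\pi/\Omega>0$. To first order, the deviations from it obey
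\begin{equation}
 \dot\theta_i=\kappa\sum_{j}w_{ij}(\theta_j-\theta_i)+\sqrt D\,\xi_i(t),
 \label{linear}
\end{equation}
where $w_{ij}=A_{ij}f'(\psi_j-\psi_i)$ for $j\ne i$ and $w_{ii}=0$. We write $d_i=\sum_jw_{ij}$ and $L_{ij}=d_i\delta_{ij}-w_{ij}$.

Cell $j$ is an {\em input} of $i$ if $w_{ij}>0$. It is {\em upstream} of $i$ if it equals $i$ or can be reached from $i$ by repeatedly passing to an input. We assume the following throughout.
\begin{itemize}
 \item[(A)] The coupling is attractive: $w_{ij}\ge0$ for all $i,j$.
 \item[(B)] Some cell is upstream of all cells.
\end{itemize}
Given (A), condition (B) is equivalent to linear stability of the locked state up to a uniform phase shift \cite{agaev00}.

Following \cite{kori12}, we define the scaling factor by
\begin{equation}
 \mu_i=\lim_{t\to\infty}\frac{{\rm var}[\theta_i(t+\tau)-\theta_i(t)]}{D\tau}.
 \label{mu}
\end{equation}
In the weak-noise approximation, $\sqrt{\mu_i}$ is the coefficient of variation (CV) of the period of cell $i$, divided by that of an isolated cell with the same period. For an ensemble with weights $\zeta_i\ge0$ and $\sum_i\zeta_i=1$, we define $\mu_\Phi$ by replacing $\theta_i$ with $\sum_i\zeta_i\theta_i$. Our theorems are exact statements about Eqs.~\eqref{linear} and \eqref{mu}. They are proved in {\bf Methods}.

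\subsubsection*{Attractive coupling never reduces temporal precision}
By a {\em walker} we mean a continuous-time random walk that jumps from $j$ to $l$ at rate $\kappa w_{jl}$. Release one walker, the leader, from cell $i$. A time $t$ later, release an independent walker, the follower, from the same cell. Consider the first moment, from the second release on, at which the two occupy the same cell. Let $q_i(t)$ be the probability that this meeting is caused by a jump of the leader. If the leader is at $i$ at the second release, no jump is involved and this event does not occur.

\begin{theorem}\label{th:ceiling}
Under (A) and (B), for every cell $i$ and all $\kappa,\tau>0$,
\begin{equation}
 \mu_i=1-\frac2\tau\int_0^\tau q_i(t)\,dt.
 \label{walk}
\end{equation}
In particular, $\mu_i\le1$. Equality holds if and only if the cells upstream of $i$ form a chain. This means that they can be listed as $i=c_0,c_1,\ldots,c_n$ $(n\ge0)$, where $c_{l+1}$ is the only input of $c_l$ for $l<n$ and $c_n$ has no input.
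\end{theorem}

The use of random walks to trace influence backward in time is standard \cite{liggett85}. What enters Eq.~\eqref{walk}, however, is which walker makes the last move, rather than when or where the walkers meet. Enhancement occurs exactly when the leader can arrive second, either by going around a loop or by taking a slower route. The equality case is a linear relative of the Brownian Burke theorem for queues in series \cite{oconnell01}, and Theorem~\ref{th:ceiling} shows that it occurs only for chains.

Condition (A) cannot be dropped. For two cells with $w_{12}=p$ and $w_{21}=1-p$, the result of \cite{kori12} reads $\mu_i=1-2p(1-p)[1-g(\kappa\tau)]$, where
\begin{equation}
 g(x)=\frac{1-e^{-x}}{x}.
\end{equation}
This exceeds one for every $p<0$, although the locked state is stable.

The inequality does survive transmission delays and unequal noise. Replace $\theta_j(t)$ in the $i$th line of Eq.~\eqref{linear} by $\theta_j(t-T_{ij})$ with arbitrary $T_{ij}\ge0$, and replace $D$ by $D_i$. Under (A) and (B), with zero initial history,
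\begin{equation}
 {\rm var}[\theta_i(t+\tau)-\theta_i(t)]\le\tau\max_jD_j\qquad(t\ge0).
 \label{delay}
\end{equation}

\subsubsection*{A large in-degree guarantees all-to-all precision}
Define the effective minimum in-degree by
\begin{equation}
 m=\frac{\min_jd_j}{\max_{j,l}w_{jl}}.
\end{equation}
This is the minimum in-degree if all links have the same weight, or if every cell divides a unit weight equally among its inputs. Recall that $\mu_i\to g(\kappa\tau)$ as $N\to\infty$ in the all-to-all network $w_{ij}=1/N$ \cite{kori12}.

\begin{theorem}\label{th:degree}
Assume (A), (B) and $m>0$. For every cell $i$, every ensemble and all $\kappa,\tau>0$,
\begin{align}
 \Bigl|\sqrt{\mu_i}-\sqrt{g(\kappa d_i\tau)}\Bigr|&\le\frac{32}{\sqrt m},
 \label{degree}\\
 \Bigl|\sqrt{\mu_\Phi}-\Bigl(\sum_j\zeta_j^2\,g(\kappa d_j\tau)\Bigr)^{1/2}\Bigr|&\le\frac{32}{\sqrt m}.
 \label{ensemble}
\end{align}
\end{theorem}

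With the usual normalization $d_j=1$, the relative error in Eq.~\eqref{degree} is at most $32\sqrt{(1+\kappa\tau)/m}$, because $g(x)\ge1/(1+x)$. For strong coupling, the all-to-all network reaches its limiting precision beyond the crossover size $N^*\approx\kappa\tau$ \cite{kori12}. Thus {\em every} network satisfying (A) and (B) reaches that precision, in every cell, once $m\gg N^*$.

For the uniform average of $M$ cells, the main term of Eq.~\eqref{ensemble} is then $\sqrt{g(\kappa\tau)/M}$. The $1/\sqrt M$ law was estimated in \cite{kori12} for random subsets of undirected networks. Here it holds for every subset of a directed network, provided that $m\gg M(1+\kappa\tau)$.

The difficulty in Theorem~\ref{th:degree} comes from asymmetry. For symmetric $L$, $\mu_i$ is the return probability of one walker averaged over one period, and a bound of this kind is elementary. In a directed network, a disturbance can travel as a pulse for many periods before it reaches cell $i$, and all such contributions must be summed.

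\subsection*{Examples}

{\em Feedforward loop.}
Let $w_{12}=w_{13}=1/2$ and $w_{23}=1$, so that cell 3 is a lone pacemaker and $\sigma^2=1$. A leader released from cell 1 is at cell 2 with probability $\kappa te^{-\kappa t}/2$. From there it causes the meeting exactly when the next jump takes the follower to cell 3, which has probability $1/4$. A leader at cell 3 never moves. Therefore,
\begin{equation}
 \mu_1=1-\frac{1-(1+\kappa\tau)e^{-\kappa\tau}}{4\kappa\tau},\qquad\mu_2=\mu_3=1.
\end{equation}
Cell 1 is more regular than the pacemaker that entrains it.

{\em Directed ring.}
Let $w_{i,i+1}=1$, with indices modulo $N\ge2$. The initial gap $J_t\in\{0,\ldots,N-1\}$ between the walkers is a Poisson variable of mean $\kappa t$ reduced modulo $N$. The gap then performs a symmetric random walk, and the leader causes the meeting if the gap reaches $N$ before $0$. Hence $q_i(t)=\E[J_t]/N$. Since
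\[
 \frac{d}{dt}\E[J_t(N-J_t)]=\kappa\,(N-1-2\E[J_t]),
\]
Eq.~\eqref{walk} gives
\begin{equation}
 \mu_i=\frac1N+\frac{\E[J_\tau(N-J_\tau)]}{N\kappa\tau},
 \qquad
 1-\frac{\kappa\tau}{N}\le\mu_i\le\frac1N+\frac{N}{4\kappa\tau}.
\end{equation}
The lower bound uses $\E[J_t]\le\kappa t$. For strong coupling, $\mu_i$ is small when $N$ is near $2\sqrt{\kappa\tau}$, but it returns to one as $N\to\infty$. Adding cells eventually removes the enhancement altogether, although $\sigma^2=1/N$.

{\em Directed ring with $m$ inputs.}
Let $w_{i,i+l}=1/m$ for $1\le l\le m$. We find (see {\bf Methods})
\begin{equation}
 \lim_{\kappa\tau\to\infty}\ \lim_{N\to\infty}\mu_i=\frac{3}{2m+1}.
 \label{mring}
\end{equation}
Because $g(\kappa\tau)\to0$, the order $1/\sqrt m$ in Theorem~\ref{th:degree} is optimal, even for large networks of equivalent cells. The best constant lies between $\sqrt{3/2}$ and $32$.

\section*{Discussion}
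Within the linearized phase model with attractive coupling, a network never makes a cell less regular, and only a chain fails to make it more regular. This offers a test that needs no knowledge of the connectivity. Suppose that a cell in a synchronized tissue accumulates more phase variance per cycle than the noisiest cell does in isolation over the same time. By Eq.~\eqref{delay}, neither directedness nor delay can account for this. The cause must lie outside our assumptions, for instance in repulsive links, correlated noise or a failure of the weak-noise phase description.

Theorem~\ref{th:degree} also clarifies the role of global structure. Kori {\em et al} showed that shortcuts greatly improve the precision of a sparse ring, and that wave patterns can spoil the $1/\sqrt N$ law \cite{kori12}. Equation~\eqref{degree} limits the size of such effects. Among networks with given $\kappa d_i\tau$ and effective minimum in-degree at least $m$, the normalized CV of cell $i$ varies by at most $64/\sqrt m$. Sufficiently dense local connectivity can therefore take the place of long-range links.

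Our results have limitations. We have not tried to optimize the constant $32$, and Eq.~\eqref{degree} is numerically informative only when $m$ exceeds about $10^3$. For smaller $m$, the examples suggest the scale of the error, but the theorem does not certify it. Theorem~\ref{th:degree} is proved only without delays. Finally, the bounds for Eq.~\eqref{linear} are uniform in $N$, but the noise level below which that equation approximates the nonlinear model may depend on the network.

\section*{Methods}

\subsection*{Impulse response}
We absorb $\kappa$ into the weights, so that $\kappa=1$. Let $p_{ij}(t)=(e^{-Lt})_{ij}$ for $t\ge0$ and $p_{ij}(t)=0$ for $t<0$. For $t\ge0$, the row vector $\bm p_i(t)$ is the distribution of a walker started at $i$. By (B), it converges exponentially to the unique stationary distribution $\bm v$, and its derivative decays exponentially. Also by (B), two independent walkers meet almost surely.

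The solution of Eq.~\eqref{linear} with $\theta_j(0)=0$ is $\theta_i(t)=\sqrt D\sum_j\int_0^\infty p_{ij}(t-s)\xi_j(s)\,ds$. Therefore,
\begin{equation}
 {\rm var}[\theta_i(t+\tau)-\theta_i(t)]=\sum_jD\int_{-\infty}^t[p_{ij}(s+\tau)-p_{ij}(s)]^2ds.
 \label{var}
\end{equation}
With $\|\cdot\|$ the Euclidean norm, define a seminorm on vector-valued functions by
\begin{equation}
 [\bm u]_\tau^2=\frac1\tau\int_{-\infty}^\infty\|\bm u(s+\tau)-\bm u(s)\|^2ds.
\end{equation}
Then $\sqrt{\mu_i}=[\bm p_i]_\tau$, and likewise $\sqrt{\mu_\Phi}=[\sum_i\zeta_i\bm p_i]_\tau$.

\subsection*{Calculation of Eq.~\eqref{walk}}
Start two independent walkers at $j\ne l$. Let $Q_{jl}$ be the probability that their first meeting is caused by the walker from $j$, and set $Q_{jj}=0$. Then
\[
 Q_{jl}+Q_{lj}=1\quad(j\ne l),\qquad q_i(t)=\sum_jp_{ij}(t)Q_{ji}.
\]
Conditioning on the first jump gives, for $j\ne l$,
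\[
 (d_j+d_l)Q_{jl}=w_{jl}+\sum_nw_{jn}Q_{nl}+\sum_nw_{ln}Q_{jn}.
\]
That is, $LQ+QL^\top$ agrees with $-L$ off the diagonal. The antisymmetric matrix $B=Q^\top-Q$ therefore satisfies
\begin{equation}
 LB+BL^\top=L-L^\top,\qquad(I+B)_{jl}=1-2Q_{jl}\quad\text{for all }j,l.
 \label{B}
\end{equation}
The first equation is of the type that determines the circulating part of a linear stochastic system \cite{kwon05}. Here the walkers provide a solution with bounded entries.

Put $\bm a(s)=\bm p_i(s+\tau)$ and $\bm b(s)=\bm p_i(s)$ for $s\ge0$, and regard
\[
 F(\tau)=\tau\mu_i=\int_0^\tau\|\bm p_i(s)\|^2ds+\int_0^\infty\|\bm a-\bm b\|^2ds
\]
as a function of $\tau$. Exponential decay allows differentiation under the integral:
\begin{equation}
 F'(\tau)=\|\bm p_i(\tau)\|^2+2\int_0^\infty(\bm a-\bm b)\cdot\dot{\bm a}\,ds.
 \label{Fprime}
\end{equation}
From $\dot{\bm a}=-\bm aL$, $\dot{\bm b}=-\bm bL$ and Eq.~\eqref{B}, we have $\frac{d}{ds}(\bm aB\bm b^\top)=\dot{\bm a}\cdot\bm b-\bm a\cdot\dot{\bm b}$. Hence
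\[
 2(\bm a-\bm b)\cdot\dot{\bm a}=\frac{d}{ds}\Bigl[\|\bm a\|^2-\bm a(I+B)\bm b^\top\Bigr].
\]
As $s\to\infty$, the bracket tends to $-\bm vB\bm v^\top=0$. Since $\bm b(0)$ is the $i$th unit vector, Eq.~\eqref{Fprime} becomes
\[
 F'(\tau)=\sum_jp_{ij}(\tau)(I+B)_{ji}=1-2q_i(\tau).
\]
Integrating from $F(0)=0$ proves Eq.~\eqref{walk}.

\subsection*{Condition for $\mu_i=1$}
For $t>0$, we have $p_{ij}(t)>0$ exactly when $j$ is upstream of $i$. Thus $\mu_i=1$ if and only if $Q_{ji}=0$ for all such $j$. This holds for a chain, because the leader can only move away from the follower.

Suppose that the upstream cells do not form a chain. Draw an arrow from each cell to each of its inputs. Any finite sequence of allowed jumps of the two walkers has positive probability, so it suffices to exhibit one in which the leader causes the meeting.

If the upstream cells contain a directed cycle, there is a path of distinct cells $i=c_0\to\cdots\to c_n$ and an arrow $c_n\to c_l$ with $l<n$. Place the leader at $c_n$. Let the follower walk along the path to $c_l$, and then let the leader jump onto it.

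If there is no cycle, every maximal path from $i$ ends at a cell without inputs, and by (B) there is only one such cell. Since the upstream cells are not a chain, two different paths lead from $i$ to this cell. Let $c$ be the last cell of their common initial segment. Let $c'$ be the first later cell of the first path that lies on the second. The two branches from $c$ to $c'$ have disjoint interiors, and at least one interior is nonempty. Place the leader at the last interior cell of such a branch. Let the follower reach $c'$ through the other branch, and then let the leader jump onto it. This completes the proof of Theorem~\ref{th:ceiling}.

\subsection*{Derivation of Eq.~\eqref{delay}}
Let a walker that leaves $j$ for $l$ spend time $T_{jl}$ in transit. Let $\tilde p_{ij}(t)$ be the probability that, started at $i$, it is resting at $j$ at time $t$, with $\tilde p_{ij}(t)=0$ for $t<0$. Conditioning on its first departure gives
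\[
 \tilde p_{ij}(t)=\delta_{ij}e^{-d_it}+\sum_lw_{il}\int_0^te^{-d_is}\,\tilde p_{lj}(t-s-T_{il})\,ds\qquad(t\ge0).
\]
This is the equation for the impulse response of the delayed system. Hence Eq.~\eqref{var} holds with $\tilde p_{ij}$ and $D_j$ in place of $p_{ij}$ and $D$.

Now insert $n$ relay cells in series on each arrow with $T_{jl}>0$. The first is entered at rate $w_{jl}$, and each is left at rate $n/T_{jl}$. The enlarged network has no delays and satisfies (A) and (B). By Theorem~\ref{th:ceiling}, its transition probabilities obey
\[
 \sum_{j=1}^N\int_{-\infty}^\infty[p^{(n)}_{ij}(s+\tau)-p^{(n)}_{ij}(s)]^2ds\le\tau,
\]
where we dropped the terms of the relay cells.

Run all these walks with the same sequence of original cells and the same resting times. Each transit time has mean $T_{jl}$ and variance $T_{jl}^2/n$, so the endpoints of each resting interval converge in probability. For fixed $s>0$, the number of resting intervals that begin before $s$ is bounded by the finite number obtained with zero transit times. Almost surely no limiting endpoint equals $s$. Thus $p^{(n)}_{ij}(s)\to\tilde p_{ij}(s)$, and Fatou's lemma gives Eq.~\eqref{delay}.

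\subsection*{Derivation of Eqs.~\eqref{degree} and \eqref{ensemble}}
Rescale time so that $\min_jd_j=1$ and $w_{jl}\le1/m$. This changes none of the quantities in Theorem~\ref{th:degree}. Fix $i$ and write
\begin{equation}
 p_{ij}(t)=\delta_{ij}e^{-d_it}\,\mathbf 1_{t\ge0}+r_j(t).
 \label{split}
\end{equation}
Here $r_j(t)$ is the probability that the walker is at $j$ and has jumped at least once. The squared seminorm of the first term is $g(d_i\tau)$. We will show that $\bm r=(r_1,\ldots,r_N)$ satisfies
\begin{equation}
 [\bm r]_\tau^2\le\frac{1000}{m}.
 \label{goal}
\end{equation}
Equation~\eqref{degree} then follows from the triangle inequality. So does Eq.~\eqref{ensemble}, on averaging Eq.~\eqref{split} with the weights $\zeta_i$, because the first terms for different $i$ occupy different coordinates.

To prove Eq.~\eqref{goal}, we smooth the distribution of the walker in time and measure the spread of its logarithmic growth rates over the cells. Mixing reduces this spread, and a cell fed through many weak links cannot change its growth rate without causing much mixing. Our measure of spread is a smoothed Gini mean difference. Its monotonicity is a convexity argument of a familiar kind, related to the contracting polygons of Dmitriev and Dynkin \cite{dmitriev46}. The factor $m$ is gained in Step 3.

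\medskip
{\em Step 1: Smoothing.}
Add a cell $0$ with $w_{0j}=w_{ij}$ and $w_{j0}=0$, and put $r_0(t)=e^{-d_it}\mathbf 1_{t\ge0}$. For $t\ge0$, $(r_0,\ldots,r_N)$ is the distribution of a walker started at $0$. Delete the cells that this walker cannot reach, for which $r_j\equiv0$. The bounds $d_j\ge1$ and $w_{jl}\le1/m$ still hold.

Fix $\gamma>0$ and define
\[
 k(t)=\frac{\gamma}{\pi(1+\gamma^2t^2)},\qquad K(t)=\int_{-\infty}^tk(s)\,ds,\qquad\rho_j=k*r_j,\qquad s_j=\frac{\dot\rho_j}{\rho_j}.
\]
The functions $\rho_j$ are smooth and positive on $\mathbb R$, and $\sum_j\rho_j=K$. Since $|\dot k|\le\gamma k$, $|\ddot k|\le2\gamma^2k$ and $r_j\ge0$, we have
\begin{equation}
 |s_j|\le\gamma,\qquad|\ddot\rho_j|\le2\gamma^2\rho_j.
 \label{smooth}
\end{equation}
Let $y_j=\sum_l\rho_lw_{lj}$, which is positive for $j\ne0$. Convolving the forward equation of the walker with $k$ gives
\begin{equation}
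 \dot\rho_j=y_j-d_j\rho_j+\delta_{j0}k.
 \label{rho}
\end{equation}
Differentiating this and using $\rho_j\dot s_j=\ddot\rho_j-s_j\dot\rho_j$, we obtain
\begin{equation}
 \rho_j\dot s_j=\sum_l\rho_lw_{lj}(s_l-s_j)+\delta_{j0}(\dot k-s_0k).
 \label{score}
\end{equation}

For $j\ne0$ and fixed $t$, let $Z_j=s_l-s_j$, where the index $l$ is drawn with probability $\rho_lw_{lj}/y_j$. Then
\begin{equation}
 \rho_j\dot s_j=y_j\,\E[Z_j],\qquad\E[Z_j]=\frac{\dot y_j}{y_j}-s_j.
 \label{Z}
\end{equation}
Substituting $d_j\rho_j=y_j-\dot\rho_j$ and its derivative gives
\[
 d_j\E[Z_j]=\frac{\ddot\rho_j}{\rho_j}-s_j\frac{\dot y_j}{y_j}.
\]
Equation~\eqref{smooth} implies $|\dot y_j|\le\gamma y_j$. Because $d_j\ge1$, we conclude that
\begin{equation}
 |\E[Z_j]|\le\epsilon\equiv3\gamma^2.
 \label{drift}
\end{equation}

\medskip
{\em Step 2: Total dissipation.}
Let $G(z)=|z|-\epsilon\log(1+|z|/\epsilon)$. This function is even and $C^2$, with $0\le G(z)\le|z|$ and $G''(z)=\epsilon/(\epsilon+|z|)^2$. Define
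\[
 U(z)=\sum_n\rho_nG(z-s_n),\qquad H=\frac12\sum_{j,n}\rho_j\rho_nG(s_j-s_n).
\]
By symmetry, $\dot H=\sum_j[\dot\rho_jU(s_j)+\rho_j\dot s_jU'(s_j)]$. Equations~\eqref{rho} and \eqref{score} turn this into
\begin{equation}
 \dot H=-\Gamma+k\Bigl[U(s_0)+U'(s_0)\bigl(\dot k/k-s_0\bigr)\Bigr],
 \label{Hdot}
\end{equation}
where
\[
 \Gamma=\sum_{l,j}\rho_lw_{lj}\bigl[U(s_l)-U(s_j)-U'(s_j)(s_l-s_j)\bigr].
\]
Since $U$ is convex, $\Gamma\ge0$, and the bracket in Eq.~\eqref{Hdot} is at most $U(\dot k/k)\le2\gamma K$. Moreover, $0\le H\le\gamma K^2$, so $H\to0$ as $t\to-\infty$. Integration yields
\begin{equation}
 \int_{-\infty}^\infty\Gamma\,dt\le2\gamma\int_{-\infty}^\infty kK\,dt=\gamma.
 \label{budget}
\end{equation}

\medskip
{\em Step 3: Lower bound on the dissipation.}
Put $R(z,z')=G(z-z')-G(z')+zG'(z')$, which is nonnegative by convexity. Expanding $U$ and using $\rho_n\ge m\rho_nw_{nj}$, we have
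\begin{equation}
 \Gamma=\sum_{j\ne0}\sum_{l,n}\rho_lw_{lj}\,\rho_n\,R(s_l-s_j,s_n-s_j)
 \ge m\sum_{j\ne0}y_j^2\,\E[R(Z_j,Z_j')],
 \label{gain}
\end{equation}
where $Z_j'$ is an independent copy of $Z_j$.

With $c=\epsilon+|z'|$, Taylor's formula gives
\[
 R(z,z')=z^2\int_0^1(1-u)\,G''(uz-z')\,du
 \ge z^2\int_0^1\frac{\epsilon(1-u)}{(c+u|z|)^2}\,du
 =\epsilon\Bigl[\frac{|z|}{c}-\log\Bigl(1+\frac{|z|}{c}\Bigr)\Bigr].
\]
Since $u-\log(1+u)\ge u^2/(2+2u)$ for $u\ge0$,
\[
 R(z,z')\ge h(|z|,|z'|),\qquad h(a,b)\equiv\frac{\epsilon a^2}{2(\epsilon+b)(\epsilon+a+b)}.
\]
On $a,b\ge0$, the function $h$ is convex in each variable separately, and $h(a,a)$ is increasing. We apply Jensen's inequality to the two independent variables in turn and then use Eq.~\eqref{drift}:
\[
 \E[R(Z_j,Z_j')]\ge h\bigl(\E|Z_j|,\E|Z_j|\bigr)\ge h\bigl(|\E[Z_j]|,|\E[Z_j]|\bigr)\ge\frac{(\E[Z_j])^2}{12\epsilon}.
\]
Combining this with Eqs.~\eqref{Z}, \eqref{budget} and \eqref{gain}, we obtain
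\begin{equation}
 \sum_{j\ne0}\int_{-\infty}^\infty(\rho_j\dot s_j)^2dt\le\frac{36\gamma^3}{m}.
 \label{key}
\end{equation}

\medskip
{\em Step 4: Removal of the smoothing.}
From $\ddot\rho_j=\rho_j(\dot s_j+s_j^2)$ we get the identity
\[
 \ddot\rho_j^{\,2}=(\rho_j\dot s_j)^2-\frac13\rho_j^2s_j^4+\frac23\frac{d}{dt}\bigl(\rho_j^2s_j^3\bigr).
\]
For $j\ne0$, the function $r_j$ is absolutely continuous on $\mathbb R$, with $\dot r_j\in L^1\cap L^2$. Hence $\dot\rho_j=k*\dot r_j\to0$ as $t\to\pm\infty$. The boundary terms vanish because $|\rho_j^2s_j^3|\le\gamma\dot\rho_j^2$. Thus Eq.~\eqref{key} also bounds $\sum_{j\ne0}\int\ddot\rho_j^{\,2}dt$.

Let
\[
 S(\nu)=\frac1{2\pi}\sum_{j\ne0}\Bigl|\int_{-\infty}^\infty\dot r_j(t)e^{-{\rm i}\nu t}dt\Bigr|^2,
\]
which does not depend on $\gamma$. The Fourier transform of $k$ is $e^{-|\nu|/\gamma}$. Taking $\gamma=2/u$ and applying Plancherel's theorem gives
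\[
 \int_{-\infty}^\infty\nu^2e^{-u|\nu|}S(\nu)\,d\nu\le\frac{288}{mu^3}\qquad\text{for all }u>0.
\]
Multiplying by $u-b$ and integrating over $u>b$, we obtain
\begin{equation}
 \int_{-\infty}^\infty e^{-b|\nu|}S(\nu)\,d\nu\le\frac{144}{mb}\qquad\text{for all }b>0.
 \label{laplace}
\end{equation}

Set $c_0=2/(1-e^{-1})$. By concavity, $2|\sin(x/2)|\le\min(x,2)\le c_0(1-e^{-x/2})$ for $x\ge0$. Plancherel's theorem and Eq.~\eqref{laplace} now give
\begin{align*}
 [\bm r]_\tau^2
 &=\frac1\tau\int_{-\infty}^\infty\frac{4\sin^2(\nu\tau/2)}{\nu^2}S(\nu)\,d\nu\\
 &\le\frac{c_0^2}{\tau}\int_0^{\tau/2}\!\!\int_0^{\tau/2}\!\!\int_{-\infty}^\infty e^{-(b+b')|\nu|}S(\nu)\,d\nu\,db\,db'\\
 &\le\frac{144c_0^2}{m\tau}\int_0^{\tau/2}\!\!\int_0^{\tau/2}\frac{db\,db'}{b+b'}
 =\frac{144\,c_0^2\log2}{m}<\frac{1000}{m}.
\end{align*}
This proves Eq.~\eqref{goal} and hence Theorem~\ref{th:degree}.

\subsection*{Calculation of Eq.~\eqref{mring}}
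Let $x=\kappa\tau$ and $\lambda(\varphi)=1-m^{-1}\sum_{l=1}^me^{{\rm i}l\varphi}$. The Laplacian of the example is circulant, with eigenvalues $\lambda(2\pi n/N)$. Applying the discrete Parseval identity to $\mu_i=[\bm p_i]_\tau^2$ gives
\[
 \mu_i=\frac1N+\frac1N\sum_{n=1}^{N-1}W\Bigl(\frac{2\pi n}{N}\Bigr),\qquad
 W(\varphi)=\frac{1-{\rm Re}\,e^{-x\lambda(\varphi)}}{x\,{\rm Re}\,\lambda(\varphi)}.
\]
Put $\alpha=(m+1)/2$ and $\beta=(m+1)(2m+1)/6$. Then
\[
 \frac{1-\cos\varphi}{m}\le{\rm Re}\,\lambda\le\frac{\beta\varphi^2}{2},\qquad|{\rm Im}\,\lambda|\le\alpha|\varphi|,
\]
and both upper bounds are asymptotically exact as $\varphi\to0$. We also have
\[
 0\le1-{\rm Re}\,e^{-x\lambda}\le\min\bigl\{2,\ x\,{\rm Re}\,\lambda+(x\,{\rm Im}\,\lambda)^2/2\bigr\}.
\]
Thus $W$ is bounded and continuous on $0<|\varphi|\le\pi$, and $\mu_i\to(2\pi)^{-1}\int_{-\pi}^\pi W\,d\varphi$ as $N\to\infty$.

Substitute $\varphi=u/x$. For $x\ge1$ and $|u|\le\pi x$, the same estimates bound $W(u/x)/x$ by a multiple of $\min(1,u^{-2})$ that depends only on $m$. By dominated convergence, the limit as $x\to\infty$ is
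\[
 \frac1{2\pi}\int_{-\infty}^\infty\frac{2(1-\cos\alpha u)}{\beta u^2}\,du=\frac\alpha\beta=\frac3{2m+1}.
\]

\begin{thebibliography}{99}

\bibitem{clay79} Clay JR, DeHaan RL (1979) Fluctuations in interbeat interval in rhythmic heart-cell clusters. Biophys J 28: 377--389.

\bibitem{herzog04} Herzog ED, Aton SJ, Numano R, Sakaki Y, Tei H (2004) Temporal precision in the mammalian circadian system: a reliable clock from less reliable neurons. J Biol Rhythms 19: 35--46.

\bibitem{needleman01} Needleman DJ, Tiesinga PHE, Sejnowski TJ (2001) Collective enhancement of precision in networks of coupled oscillators. Physica D 155: 324--336.

\bibitem{kori12} Kori H, Kawamura Y, Masuda N (2012) Structure of cell networks critically determines oscillation regularity. J Theor Biol 297: 61--72. arXiv:1108.4790.

\bibitem{masuda10} Masuda N, Kawamura Y, Kori H (2010) Collective fluctuations in networks of noisy components. New J Phys 12: 093007.

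\bibitem{cross12} Cross MC (2012) Improving the frequency precision of oscillators by synchronization. Phys Rev E 85: 046214.

\bibitem{mori13} Mori F, Kori H (2013) Period variability of coupled noisy oscillators. Phys Rev E 87: 030901.

\bibitem{mori16} Mori F, Mikhailov AS (2016) Precision of collective oscillations in complex dynamical systems with noise. Phys Rev E 93: 062206.

\bibitem{hasegawa18} Hasegawa Y (2018) Thermodynamics of collective enhancement of precision. Phys Rev E 98: 032405.

\bibitem{kaji23} Kaji H, Mori F, Ito H (2023) Enhanced precision of circadian rhythm by output system. J Theor Biol 574: 111621.

\bibitem{nur26} Nur IM, Kaji H, Mitsui Y, Ito H (2026) Circadian output network can buffer period variability. arXiv:2606.23114.

\bibitem{jadbabaie15} Jadbabaie A, Olshevsky A (2015) Scaling laws for consensus protocols subject to noise. arXiv:1508.00036.

\bibitem{katoh20} Katoh Y, Kori H (2020) Noise stability of synchronization and optimal network structures. arXiv:2001.06768.

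\bibitem{lizier23} Lizier JT, Bauer F, Atay FM, Jost J (2023) Analytic relationship of relative synchronizability to network structure and motifs. arXiv:2305.10509.

\bibitem{kuramoto84} Kuramoto Y (1984) Chemical Oscillations, Waves, and Turbulence. New York: Springer.

\bibitem{agaev00} Agaev RP, Chebotarev PY (2000) The matrix of maximum out forests of a digraph and its applications. Autom Remote Control 61: 1424--1450.

\bibitem{liggett85} Liggett TM (1985) Interacting Particle Systems. New York: Springer.

\bibitem{oconnell01} O'Connell N, Yor M (2001) Brownian analogues of Burke's theorem. Stoch Process Appl 96: 285--304.

\bibitem{kwon05} Kwon C, Ao P, Thouless DJ (2005) Structure of stochastic dynamics near fixed points. Proc Natl Acad Sci USA 102: 13029--13033.

\bibitem{dmitriev46} Dmitriev N, Dynkin E (1946) On characteristic roots of stochastic matrices. Izv Akad Nauk SSSR Ser Mat 10: 167--184.

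\end{thebibliography}

\end{document}
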